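# Mode Coupling Exponents for Glauber Dynamics on Regular Bethe Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium Glauber dynamics of the Ising $p$-spin model, $p\ge3$, on the regular Bethe lattice of any connectivity $l\ge 3$, at and just above the dynamical glass transition. We define a static parameter $\lambda$ and prove that $1/2\le\lambda\le1$. If $\lambda<1$, which we verify for large $l$, the correlation function approaches and leaves its plateau with the exponents $a,b$ of mode coupling theory. The time needed to reach a fixed level slightly below the plateau is then $(T-T_{\rm d})^{-1/(2a)-1/(2b)+o(1)}$. If $\lambda=1$, this time diverges faster than any power.

---

The sharpest predictions of the mode coupling theory (MCT) of glasses concern critical exponents [1]. Near the transition temperature $T_{\rm d}$, correlations decay to a plateau as $t^{-a}$, leave it as $-t^b$, and relax on a time scale $(T-T_{\rm d})^{-\gamma}$. A single number $\lambda$ fixes all three exponents:
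$$
\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\frac{\Gamma(1+b)^2}{\Gamma(1+2b)}=\lambda,\qquad \gamma=\frac1{2a}+\frac1{2b}. \tag{1}
$$
These relations come from closed dynamical equations that ignore activated processes.

Montanari and Semerjian [2,3] asked whether activation changes this picture. They considered the diluted $p$-spin model, which has finite energy barriers above $T_{\rm d}$ and no known closed equations. At zero temperature they found a different relation between the exponents. They conjectured that ordinary MCT is restored whenever $T_{\rm d}>0$.

Non-rigorous arguments support the conjecture and predict that $\lambda$ is a static quantity [5,6]. Equation (1) has also been derived heuristically for kinetically constrained models on Bethe lattices [7]. On the rigorous side, the relaxation time is at least linear in the point-to-set length and at most exponential in the corresponding volume [4] (see also [8]). Polynomial slowing down is known at the continuous transition of the Ising model on a tree [9]. For random $k$-SAT with large $k$, an incremental Glauber dynamics samples in polynomial time at every fixed density below reconstruction [10]. None of these theorems gives dynamical exponents at a discontinuous glass transition.

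In this paper we prove (1) on regular Bethe lattices whenever the static transition is nondegenerate. Consider the infinite hypertree in which each interaction contains $p\ge3$ spins and each spin belongs to $l\ge3$ interactions, with
$$
H(\sigma)=\frac12\sum_{\alpha}\Big(1-J_\alpha\prod_{i\in \alpha}\sigma_i\Big).
$$
On a tree the signs $J_\alpha$ can be gauged to $1$. In the paramagnetic (free boundary) state at $\beta=1/T$, the products $\prod_{i\in\alpha}\sigma_i$ are independent with mean $\theta=\tanh(\beta/2)$. We run the rate-one heat bath dynamics in this state and put $C(t)=\langle\sigma_i(0)\sigma_i(t)\rangle$. For $T\ge T_{\rm d}$, this is also the limit of the mean correlation function on large random regular hypergraphs with random signs (Appendix G).

The statics is described by the reconstruction recursion [11]. Put $k=p-1$, $d=l-1$ and $n=dk$. Split $x_1,\dots,x_n\in[-1,1]$ into $d$ groups $\alpha$ of size $k$, and set
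$$
W_\pm=\prod_{\alpha}\Big(1\pm\theta\prod_{i\in\alpha}x_i\Big),\qquad W=\frac{W_++W_-}2,\qquad B=\frac{W_+-W_-}{W_++W_-}.
$$
For a symmetric law $P$ on $[-1,1]$, define $(\mathcal TP)(\varphi)=\int W\varphi(B)\,dP^{\otimes n}$. Let $P^{(R)}$ be the $R$th iterate of the uniform law on $\{\pm1\}$. It is the law of the cavity magnetization when generation $R$ is frozen in an equilibrium configuration.

The threshold $\beta_{\rm d}$ is the infimum of the $\beta$ for which $P^{(R)}$ has a nontrivial limit. At $\beta_{\rm d}$ the limit $P_*$ is nontrivial. Let $q_*=P_*(x^2)$, and let $q$ be the corresponding second moment for a spin with all its $l$ interactions. This is the height of the plateau.

At $\beta_{\rm d}$ the operator
$$
\mathcal A\kappa(x_1)=n\int W(\partial_1B)^2\kappa(B)\prod_{i>1}P_*(dx_i)
$$
has leading eigenvalue one (Appendix A). It has an invariant probability measure $\varrho$ and an eigenfunction $\kappa_*(x)=\int(1+wx)^{-3}\pi(dw)$, where $\pi$ is a positive measure on $[-\theta,\theta]$ and $\varrho(\kappa_*)=1$.

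Put $W_w=W(1+wB)$ and $B_w=B/(1+wB)$. Let $[\,\cdot\,]_{ij}$ denote integration of $w$ against $\pi$, of $x_i,x_j$ against $\varrho$, and of the other variables against $P_*$. Define
$$
c_2=-\frac14\sum_{i<j}\big[\partial_i^2\partial_j^2(W_wB_w^2)\big]_{ij},\qquad
c_3=\sum_{i<j}\big[W_w(\partial_i\partial_jB_w)^2\big]_{ij},\qquad
\lambda=\frac{c_3}{c_2+c_3}. \tag{2}
$$
Finally let $\delta=\beta_{\rm d}-\beta$ and $\tau(q')=\inf\{t:C(t)\le q'\}$.

**Theorem.** *For all $p,l\ge3$ we have $1/2\le\lambda\le1$.*

*(i) Suppose $\lambda<1$, and define $a\in(0,1/2)$, $b\in(0,1]$ and $\gamma$ by (1). At $\delta=0$,*
$$C(t)-q=t^{-a+o(1)}\qquad(t\to\infty).$$
*If $\delta\downarrow0$ and $t=\delta^{-u}$ with $u$ fixed, then*
$$
C(t)-q=\begin{cases}t^{-a+o(1)},&0<u<1/(2a),\\ -(t\delta^{\gamma})^{b+o(1)},&1/(2a)<u<\gamma.\end{cases}
$$
*There is $q_0<q$ such that $\tau(q')=\delta^{-\gamma+o(1)}$ for every $q'\in(q_0,q)$.*

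*(ii) If $\lambda=1$, then $\tau(q')$ grows faster than any power of $1/\delta$ for every $q'\in(0,q)$.*

*(iii) For each $p$, we have $\lambda<1$ for all sufficiently large $l$.*

The condition $\lambda<1$ says that $P_*$ is an ordinary saddle-node of $\mathcal T$. It is equivalent to $P^{(R)}(x^2)-q_*=O(1/R)$ at $\beta_{\rm d}$.

The proof is a cavity method at finite frequency. Write $\tilde F(z)=z\int_0^\infty e^{-zt}F(t)\,dt$. To a branch with generator $-L$ we attach the operator that represents its root spin in the norm defined by $1+L/z$. The spectral law of this operator replaces the law of the cavity magnetization.

Merging two branches produces the norm $1+(L_1+L_2)/z$. If it produced $(1+L_1/z)(1+L_2/z)$ instead, the spectral laws would obey the static recursion exactly. The discrepancy is positive, and near the plateau it is proportional to $\widetilde{G^2}-\tilde G^2$, where $G(t)$ is the distance from the plateau. Balancing it against the drift of $\mathcal T$ gives
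$$
c_2\tilde G^2+c_1\delta\simeq c_3\big(\widetilde{G^2}-\tilde G^2\big),\qquad c_1>0, \tag{3}
$$
which is the $\beta$-relaxation equation of MCT.

Flips of the root cause a second discrepancy, which we only bound. We make it negligible by integrating out all but every $r$th generation. This changes time scales by a factor depending only on $r$, so it leaves the exponents unchanged.

Thus, on regular lattices, finite barriers do not modify the relation (1) at a nondegenerate transition. Several questions remain. We do not treat the Poisson connectivities of [2], and we obtain exponents but not amplitudes or the final decay to zero. We have not excluded $\lambda=1$ at small $l$, although the numerical solution in [4] for $p=l=3$ indicates an ordinary saddle-node.

## Appendix A: The static fixed point

Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on $p,l$ and on the smooth functions involved. Dependence on the decimation length $r$ is shown as $O_r$.

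Since $W$ and $WB$ are affine in each variable,
$$\partial_i^2[W\varphi(B)]=W(\partial_iB)^2\varphi''(B).$$
Hence $\mathcal T$ preserves the convex order, and $P^{(R)}$ decreases to a fixed point that dominates every periodic point. Also, $\mathcal A$ is the linearization of $\mathcal T$ at $P_*$, acting on $\varphi''$.

For bounded $\beta$ we have $(\mathcal TP)(x^2)\lesssim\theta^2P(x^2)^k$. So $\beta_{\rm d}>0$, and nontrivial fixed points stay away from the trivial one. For $Z(P)=P(\sqrt{1-x^2})$ we have $Z(\mathcal TP)\le(\sqrt{1-\theta^2}+kZ(P))^d$, so $\beta_{\rm d}<\infty$. Continuity of each $P^{(R)}$ in $\beta$ shows that $P_*$ is nontrivial.

Fix a large integer $s$. The map $\mathcal T^s$ has the same form as $\mathcal T$, with $n^s$ inputs. As functions of one input, its weight and magnetization are
$$
\mathsf w(x)=\mathsf w_0(1+wx),\qquad \mathsf b(x)=\mathsf b_0+\frac{\mathsf b_1x}{1+wx},\qquad |w|\le\theta,\quad|\mathsf b_1|\le\theta^s. \tag{A1}
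$$
Indeed, the input enters through a single interaction, and its influence $(\mathsf b(1)-\mathsf b(-1))/2$ is a product of $s$ factors bounded by $\theta$. Put $\varphi_w(x)=x^2/(1+wx)$. Modulo affine functions, $\mathsf w\mathsf b^2=\mathsf w_0\mathsf b_1^2\varphi_w$.

By (A1), for large $M$ the operator $\mathcal A^s$ maps the cone of positive $\kappa$ with ${\rm Lip}(\log\kappa)\le M$ into the cone with constant $M/2$. By Birkhoff's theorem [13] it contracts the projective metric. Therefore $\Lambda_*^{-j}\mathcal A^j\kappa\to\varrho(\kappa)\kappa_*$ uniformly for Lipschitz $\kappa$, where $\Lambda_*$ is the leading eigenvalue. Taking $\kappa=1$ gives the stated form of $\kappa_*$. Put
$$\Phi=\int\varphi_w\,\pi(dw),\qquad v(\varphi)=\tfrac12\varrho(\varphi''),$$
so that $v(\Phi)=v(x^2)=1$.

We norm differences of laws by duality with bounded analytic functions, modulo affine ones, on a thin complex neighborhood $\mathcal V$ of $[-1,1]$. By (A1), if at most three inputs of $\mathcal T^s$ range over a neighborhood twice as wide and the others are real, the output stays in one half as wide. Expanding in the inputs therefore gives
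$$
\mathcal T^s(P_*+y)=P_*+\mathcal Ly+\mathcal Q(y,y)-\delta\,\partial_\beta\mathcal T^sP_*+O(\|y\|^3+|\delta|\|y\|+\delta^2) \tag{A2}
$$
for every symmetric law $P_*+y$, with $\mathcal L$ compact. The convergence of $\Lambda_*^{-j}\mathcal A^j$ shows that $\Lambda_*^s$ is a simple eigenvalue of $\mathcal L$, with right eigenvector $v$ and left eigenvector $\Phi$. The rest of the spectrum lies in a smaller disk.

If $\Lambda_*<1$, the iterates of $P_*$ would stay near $P_*$ for $\beta$ slightly below $\beta_{\rm d}$, which is impossible. Next, at $\beta_{\rm d}$ put $y_R=P^{(sR)}-P_*$. Convex order and $\Phi''>0$ give $y_R(\Phi)>0$ and $\|y_R\|\lesssim y_R(\Phi)$. Since $y_R(\Phi)\downarrow0$, (A2) excludes $\Lambda_*>1$. Thus $\Lambda_*=1$.

The chain rule now gives
$$
\mathcal Q(v,v)(\Phi)=-sc_2,\qquad (\partial_\beta\mathcal T^sP_*)(\Phi)=sc_1,\qquad c_1=\frac{\partial_\beta\theta}{k\theta}P_*(x\Phi')>0. \tag{A3}
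$$
For $c_1$ we used that $\theta\partial_\theta=k^{-1}\sum_ix_i\partial_i$ on $W_\pm$.

The spectral gap gives $y_R=y_R(\Phi)(v+o(1))$, so
$$y_{R+1}(\Phi)=y_R(\Phi)-(sc_2+o(1))\,y_R(\Phi)^2.$$
Hence $c_2\ge0$, with $c_2>0$ exactly when $y_R(\Phi)=O(1/R)$. Finally,
$$
\partial_1\partial_2\frac{x_1x_2}{1+wx_1x_2}=\frac{1-wx_1x_2}{(1+wx_1x_2)^3}>0\qquad(|w|<1). \tag{A4}
$$
So pairs in the same interaction give $c_3>0$, and $0<\lambda\le1$.

## Appendix B: Messages at finite frequency

A *system* $\mathsf S$ is a finite graph whose edges are unit intervals, together with:

- a positive measure $\mu$ on the vertices;
- a measure $\nu$ that is a positive multiple of length on each edge;
- a bounded function $\sigma$, defined on the vertices and constant on each open edge.

Unless stated otherwise, $\mu$ is a probability and $|\sigma|\le1$. Let $\mathcal H$ be the space of continuous functions with square integrable derivative, with
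$$\langle f,h\rangle=\mu(fh)+\nu(f'h').$$
Define the self-adjoint operator $X$ by
$$\langle Xf,h\rangle=\mu(\sigma fh)+\nu(\sigma f'h'),$$
and let $P$ be its spectral measure in the vector $1$. A similar representation is used for composite media [12].

Put $Y=X1$ and $\zeta=\sigma-Y$. Then
$$\nu(Y'h')=\mu(\zeta h)\qquad(h\in\mathcal H). \tag{B1}$$
Thus $Y=(1+L)^{-1}\sigma$, where $-L$ generates the reversible chain with conductances $\nu$. In particular $\min\sigma\le Y\le\max\sigma$.

Write the correlation function of the system as $C(t)=\mu(\sigma e^{-tL}\sigma)=\int e^{-ut}\rho(du)$, and set
$$
m(du)=\frac{u\,\rho(du)}{(1+u)^2},\qquad \Theta(u,u')=\frac{(1+u)(1+u')}{1+u+u'}.
$$
Then $P(x^2)=\tilde C(1)$. We use three further quantities:
$$
E=\nu(Y'^2)=\int dm,\qquad V=\widetilde{C^2}(1)-\tilde C(1)^2=\iint\Theta\,dm\,dm,
$$
$$
\varepsilon^2=\mu(\sigma^2)-P(x^2)=\mu(\zeta^2)+E.
$$
Working *at frequency* $z$ means replacing $\nu$ by $\nu/z$. Then $P(x^2)=\tilde C(z)$ and $E(z)=z\tilde C'(z)$. From $1\le\Theta\le1+\min(u,u')$ and a comparison of kernels,
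$$
E^2\le V\le\varepsilon^2E,\qquad V(z)\asymp z\int_z^\infty E(z')^2\,\frac{dz'}{z'^2}. \tag{B2}
$$

The operator $X$ is close to multiplication by $Y$ when the two functionals
$$\mathcal D(h)=\nu(\zeta Y'h'),\qquad \mathcal G(h)=\nu(Y'^2h)$$
are small. Put $\xi^2=\|\mathcal D\|^2+\|\mathcal G\|^2$ and $\chi=\nu(\zeta^2Y'^2)$.

If $\mathsf w>0$ and $\mathsf{wb}$ are affine, the *tilt* of $\mathsf S$ by $(\mathsf w,\mathsf b)$ is the unnormalized system $(\mathsf w(\sigma)\mu,\mathsf w(\sigma)\nu,\mathsf b(\sigma))$. Its operator is $\mathsf b(X)$.

**Lemma 1.** *For smooth $\varphi$ and affine $\mathsf w$,*
$$\nu(Y'^2h^2)\lesssim\|h\|^2,\qquad \xi\lesssim\sqrt E, \tag{B3}$$
$$\nu(\mathsf w(\sigma)\varphi(Y)Y'h')=\mu(\mathsf w(Y)\varphi(Y)\zeta h)+O(\xi\|h\|), \tag{B4}$$
$$\|\varphi(X)1-\varphi(Y)\|\lesssim\xi. \tag{B5}$$
*Let $Y_\Lambda$ be $Y$ at frequency $\Lambda\in[1,2]$, and put $D=Y_\Lambda-Y$. Then*
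$$\|D\|^2\lesssim(\Lambda-1)^2E,\qquad\mu(D^4)+\nu(D^2D'^2+D^2Y'^2)\lesssim\xi^2. \tag{B6}$$
*The functionals $\mathcal D,\mathcal G$ of a tilt, and their first derivatives in its parameters, have norm $O(\xi)$. For the tilts (A1), uniformly in $s$,*
$$\xi_{\rm tilt}^2\lesssim\mathsf w_0\mathsf b_1^4\xi^2,\qquad\chi_{\rm tilt}\lesssim\mathsf w_0\mathsf b_1^4E. \tag{B7}$$

*Proof.* Testing (B1) with $Yh^2$ gives the first bound in (B3), and Cauchy–Schwarz gives the second. In particular, multiplication by $\varphi(Y)$ is bounded on $\mathcal H$.

For (B4), write $\mathsf w(\sigma)=\mathsf w(Y)+\mathsf w'\zeta$ and move the functions of $Y$ inside the derivative of $h$. The errors are $O(\mathcal G(|h|))$. What remains is $\mathsf w'\mathcal D(\varphi(Y)h)$ and a term evaluated by (B1).

Applying (B4) to
$$
\langle(X-Y)\varphi(Y),h\rangle=\mu(\zeta\varphi(Y)h)+\nu\big((\zeta\varphi'(Y)-\varphi(Y))Y'h'\big)
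$$
gives $\|(X-Y)\varphi(Y)\|\lesssim\|\varphi\|_{C^2}\xi$. Duhamel's formula then gives $\|e^{itX}1-e^{itY}\|\lesssim(1+|t|)^3\xi$, and (B5) follows by Fourier expansion.

The function $D$ satisfies $\Lambda\mu(Dh)+\nu(D'h')=(\Lambda-1)\nu(Y'h')$. The choice $h=D$ gives the first bound in (B6). The choice $h=D^3$ gives $\|D^2\|^2\lesssim\mathcal G(D^2)\le\xi\|D^2\|$, hence the second.

For tilts, and again below, we use the identities
$$
\begin{aligned}(\sigma-f)f'-(\sigma-y)y'&=(\sigma-f)(f-y)'-(f-y)y',\\ f'^2-y'^2&=(f-y)'(f+y)'.\end{aligned} \tag{B8}
$$
Together with (B3) and (B5), they let us replace $\mathsf b(X)1$ by $\mathsf b(Y)$ in the tilted functionals at cost $O(\xi)$. The same holds after differentiating in a parameter, because $\mathsf b(X)1$ is bounded and satisfies (B3).

After the replacement, the $\mathcal G$ term is $O(\mathcal G(|h|))$. The coefficient of $Y'h'$ in the $\mathcal D$ term is affine in $\sigma$ and vanishes at $\sigma=Y$, so this term is $O(\xi\|h\|)$ by (B4). Finally, (B7) follows by homogeneity, since $\mathsf b_0$ drops out. ∎

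## Appendix C: Two operations on branches

In this appendix $W,B$ are any functions of two variables such that $W$ and $WB$ are affine in each. We assume $W>0$ on the product of intervals containing the values of $\sigma_1$ and $\sigma_2$.

The *join* $\mathsf S$ of $\mathsf S_1,\mathsf S_2$ lives on the Cartesian product graph, with
$$
\mu=W\mu_1\mu_2,\qquad \nu=W(\nu_1\mu_2+\mu_1\nu_2),\qquad\sigma=B,
$$
where $W,B$ are evaluated at $(\sigma_1,\sigma_2)$. It need not be normalized. Let $\mathsf S_1^y$ be the tilt of $\mathsf S_1$ by $(W(\cdot,y),B(\cdot,y))$, and define $\mathsf S_2^y$ likewise.

In the next lemma, $E,V,\varepsilon,\xi$ without an argument denote the larger of the two input values. Put
$$\omega=\sqrt V+\varepsilon\xi,\qquad c=\partial_1\partial_2B,\qquad f=B(X_1,X_2)1\in\mathcal H_1\otimes\mathcal H_2.$$
Note that $\omega\lesssim\varepsilon\sqrt E$.

**Lemma 2.** *(a) With $\mathcal R=\langle Y-f,\cdot\rangle$,*
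$$
K:=P(x^2)-\iint WB^2dP_1dP_2=\nu_1\nu_2\big(W(\partial_1\partial_2f)^2\big)+\|\mathcal R\|^2. \tag{C1}
$$
*Moreover $\partial_1\partial_2f=c(Y_1,Y_2)Y_1'Y_2'+O(\varepsilon\xi)$ in $L^2(\nu_1\nu_2)$, and*
$$
\mathcal R(h)=\mu_1\mu_2\big((Wc)(Y_1,Y_2)\zeta_1\zeta_2h\big)+O(\varepsilon\xi\|h\|). \tag{C2}
$$
*Consequently $0\le K\lesssim\omega^2$ and $E(\mathsf S)\lesssim E$. If $\mathsf S_1=\mathsf S_2$ and $c$ never vanishes, then $V\lesssim K+\varepsilon^2\xi^2$.*

*(b) We have*
$$
\xi(\mathsf S)^2\le\mu_2\big(\xi(\mathsf S_1^{Y_2})^2\big)+\mu_1\big(\xi(\mathsf S_2^{Y_1})^2\big)+O(\varepsilon\xi^2+\xi\sqrt V+V),
$$
$$
\chi(\mathsf S)\le\mu_2\big(\chi(\mathsf S_1^{Y_2})\big)+\mu_1\big(\chi(\mathsf S_2^{Y_1})\big)+O(\varepsilon E).
$$

*Proof.* (a) In $\mathcal H_1\otimes\mathcal H_2$ we have $W(X_1,X_2)f=(WB)(X_1,X_2)1$. Pairing with $h$ gives
$$\langle f,h\rangle+\nu_1\nu_2(W\,\partial_1\partial_2f\,\partial_1\partial_2h)=\mu(\sigma h).$$
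Take $h=f$ and use $\|Y\|^2=2\mu(\sigma f)-\|f\|^2+\|Y-f\|^2$. This gives (C1).

Write $W=\sum\mathsf w_1\otimes\mathsf w_2$ with affine factors, and $B=\sum\varphi_1\otimes\varphi_2$ as a rapidly convergent Fourier series. The estimate for $\partial_1\partial_2f$ follows from (B5).

Every element of $\mathcal H$ extends to an element of $\mathcal H_1\otimes\mathcal H_2$. The last display therefore says that $\mathcal R=\sum\ell_1\otimes\ell_2$, where in each factor
$$\ell(h)=\nu\big(\mathsf w(\sigma)(\varphi(X)1)'h'\big).$$
Put $\psi=\mathsf w\varphi$ and
$$e^\psi(h)=\langle\psi(X)1,h\rangle-\mu\big((\psi(Y)+\psi'(Y)\zeta)h\big).$$
This functional has norm $O(\xi)$ by (B4) and (B5). It is linear in $\psi$ and vanishes for affine $\psi$. Since $\sum\psi_1\otimes\psi_2=WB$, we get the exact cancellation
$$\sum e^{\psi_1}\otimes e^{\psi_2}=0.$$

Direct substitution shows that $\ell-e^\psi$ is integration against $\mu$ with density
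$$\mathsf w(Y)\varphi'(Y)\zeta+\mathsf w(\sigma)(\varphi(Y)-\varphi(X)1).$$
In $L^2(\mu)$ this density is $O(\varepsilon)$ and its second term is $O(\xi)$. The tensor product of a functional $e$ with a density $\phi$ has norm $O(\|e\|\|\phi\|_2)$ on the join. Expanding $\ell_1\otimes\ell_2$ now proves (C2).

In the dual norm of the join with $W=1$,
$$E_1E_2+\|\zeta_1\zeta_2\|^2=\iint\Theta\,dm_1dm_2\le V.$$
The inequality holds because the integral is the covariance of $C_1$ and $C_2$ at an exponential time, and it is an equality if $\mathsf S_1=\mathsf S_2$. Smooth functions of $(Y_1,Y_2)$ are bounded multipliers by (B3), so the bounds on $K$ follow. Also $\|Y-B(Y_1,Y_2)\|\lesssim\omega+\xi\lesssim\sqrt E$, which bounds $E(\mathsf S)$.

(b) Consider the edges in direction 1, and put $f_1=B(X_1,Y_2)1$. On each fiber this is the function $Y$ of $\mathsf S_1^{Y_2}$. We have
$$Y-f_1=(Y-f)+\sum\varphi_1(X_1)1\otimes\big(\varphi_2(X_2)1-\varphi_2(Y_2)\big).$$
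By (a), (B3) and (B5), both $\partial_1(Y-f_1)$ and $(Y-f_1)\partial_1f_1$ are $O(\omega)$ in $L^2(\nu_1\mu_2)$. By (B8), replacing $Y$ by $f_1$ changes the direction-1 parts of $\mathcal D$, $\mathcal G$ and $\sqrt\chi$ by $O(\omega)$.

Next replace $\sigma_2$ by $Y_2$. This costs $O(\varepsilon E)$ in $\chi$, which proves the second inequality. It costs $O(\varepsilon\xi)$ in $\mathcal G$. In $\mathcal D$ the change has the form
$$\mu_2\Big(\zeta_2\,\nu_1\big((\mathsf w(\sigma_1)+\bar{\mathsf w}(\sigma_1)f_1)\,\partial_1f_1\,\partial_1h\big)\Big)$$
with $\mathsf w,\bar{\mathsf w}$ affine. By (B5) and (B4) it equals $\mu_1\mu_2(\varphi(Y_1,Y_2)\zeta_1\zeta_2h)+O(\varepsilon\xi\|h\|)$ for a smooth $\varphi$, so it is $O(\omega\|h\|)$. Thus, up to $O(\omega)$, each of $\mathcal D,\mathcal G$ is the sum over the two directions of the averaged fiber functionals.

Fix one of the two functionals, and let $u_i(y)$ be its Riesz representative in $\mathsf S_i^y$. By Lemma 1, $u_i$ and $\partial_yu_i$ are $O(\xi)$ in $\mathcal H_i$. Hence $\sup_y|u_i(y)|=O(\xi)$ in $L^2(\mu_i)$.

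Put $U_1=u_1(Y_2)$ and $U_2=u_2(Y_1)$. Since $\|\zeta_2\|_2\le\varepsilon$ and $\partial_2U_1=O(\xi\sqrt E)$, the functional $\langle U_1,\cdot\rangle$ equals the averaged fiber functional up to $O(\varepsilon\xi)$. The norm we want is therefore $\|U_1+U_2\|+O(\omega)$. Up to $O(\varepsilon\xi^2)$, the terms $\|U_i\|^2$ are the averaged squared fiber norms.

Up to the same error, $\langle U_1,U_2\rangle$ is the direction-1 fiber functional applied to $U_2$. For $\mathcal D$ this is $O(E\xi)$, because $\partial_1U_2=O(\xi\sqrt E)$. For $\mathcal G$ it is $O(E\xi)$ by the supremum bound. As $E\le\sqrt V$, the first inequality follows. ∎

The second operation *releases* the root spin. Suppose $|\sigma|$ is bounded away from $1$, and work at frequency $z\le1$. Take two copies of the system, labelled by $\hat\sigma=\pm1$, and multiply $\mu,\nu$ on them by $(1+\hat\sigma\sigma)/2$. Connect the two copies of each vertex $i$ by an edge of conductance $\mu(i)/z$, on which $\hat\sigma=0$. Hats refer to this new system, whose spin is $\hat\sigma$.

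**Lemma 3.** *For $|w|<1$ we have $z\lesssim(\hat P-P)(\varphi_w)\lesssim z+\xi^2$. Also $\hat\xi^2\lesssim\xi^2+z$ and $\hat E\lesssim E+z$.*

*Proof.* On the two copies write $h=h_0+\hat\sigma h_1$. Then $\|h_0\|+\|h_1\|\lesssim\|h\|$ and $\mu(h_1^2)\le z\|h\|^2$.

The number $\hat P(\varphi_w)$ is the maximum of $2\hat\mu(\hat\sigma h)-\langle h,(1+w\hat X)h\rangle$. Under the restriction that $h$ be constant on the new edges, the maximum is $P(\varphi_w)$, attained at $X(1+wX)^{-1}1$. The difference of the two maxima is the squared dual norm of the residual
$$h\mapsto\langle\psi(X)1,h_1\rangle,\qquad\psi=\frac{1-x^2}{1+wx}.$$
The bound on $e^\psi$ shows that this residual is $O(\sqrt z+\xi)$. The test function $h=\hat\sigma$, interpolated linearly on the new edges, gives the lower bound.

At $w=0$ we get $\|\hat Y-Y\|\lesssim\sqrt z+\xi$, which bounds $\hat E$. By (B8) we may replace $\hat Y$ by $Y$ in $\hat{\mathcal G}$ and $\hat{\mathcal D}$. The first is then $O(\xi)$. The second becomes $\mathcal D(h_0)+\nu((1-\sigma Y)Y'h_1')$, which is $O(\xi+\sqrt z)\|h\|$ by (B4). ∎

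The *defect* $\mathcal K$ of an operation is the output law minus its static prediction. For a release, $\mathcal K=\hat P-P$. For a join,
$$\mathcal K(\varphi)=P(\varphi)-\iint W\varphi(B)\,dP_1dP_2,$$
and $\mathcal K(\varphi_w)$ is the number $K$ for the pair $(W_w,B_w)$.

The upper bounds on $|\mathcal K(\varphi_w)|$ extend to complex $w$ such that $1+wx\ne0$ on $[-1,1]$. Indeed, the same identities hold with bilinear forms, and these forms are coercive after a rotation. Defects annihilate affine functions. Cauchy's formula therefore gives the same bounds on functions analytic in any fixed neighborhood of $[-1,1]$.

## Appendix D: The decimated dynamics

One step of $\mathcal T$ is a fixed circuit of joins. Inside an interaction we use $(W,B)=(1,x_1x_2)$, with an extra factor $\theta$ in the last product. Interactions are combined with $W=1+x_1x_2$ and $B=(x_1+x_2)/W$, whose inputs are bounded away from $\pm1$.

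Let $r$ be a large multiple of $s$. Start from the system $\mathsf S_0$ made of two isolated vertices with $\sigma=\pm1$. Apply the circuit to $n$ copies of $\mathsf S_j$ to get $\mathsf S_{j+1}$. After $r$ steps, release the root, call the result $\mathsf S_0$ again, and repeat $R$ times.

At the end, the measure $\mu$ of $\mathsf S_r$ is the Gibbs law of generations $r,2r,\dots,Rr$, and $\sigma$ is the conditional mean of the root. The last generation is frozen, and edges are flips of the other retained spins.

Both operations are multilinear in $(1\pm\sigma)\mu$ and $(1\pm\sigma)\nu$. So the conductance of a flip is the product of the Gibbs weights on the two sides of the flipped spin, each averaged over that spin. The rates are therefore local, and bounded above and below by constants depending on $r$.

By finite speed of propagation, the correlation functions of these systems and of their tilts converge as $R\to\infty$, and the limits are continuous in $\beta$. Hence $P,E,V,\varepsilon$ converge. All estimates below are made at finite $R$, followed by $R\to\infty$, with upper limits for the other quantities.

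We thus have a *cycle* of finitely many systems, indexed by $e$. Level $j$ of the cycle consists of $\mathsf S_j$ and the circuit it feeds. One more join gives the root its $l$th interaction. Call the resulting correlation function $C^{(r)}$. From now on $C$ again denotes the correlation function of the Theorem.

For some constant $M_r$,
$$
\tilde C^{(r)}(z/M_r)\le\tilde C(z)\le\tilde C^{(r)}(M_rz)+M_rz. \tag{D1}
$$
To see this, use
$$\tilde C(z)=\sup_h\{2\langle h\sigma_{\rm root}\rangle-\langle h^2\rangle-\mathcal E(h)/z\},$$
where $\mathcal E$ is the Glauber Dirichlet form. Restricting $h$ to functions of the retained spins gives the first inequality.

For the second, let $\bar h$ be the conditional mean of $h$ given the retained spins. The mean variance of $\bar h$ at a retained spin is at most that of $h$ in the block made of this spin and the eliminated components adjacent to it. The Poincaré inequality on these bounded blocks shows that the decimated form of $\bar h$ is $O_r(\mathcal E(h))$. On the top block it gives $|\langle(h-\bar h)\sigma_{\rm root}\rangle|=O_r(\mathcal E(h)^{1/2})$. Spending half of $\mathcal E(h)/z$ on each term proves (D1).

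Let $G$ be the correlation function of $\mathsf S_r$ minus $q_*$, and put
$$g=\tilde G(z),\qquad \Delta^2=z+\max_eV_e.$$
A sequence $(z,\delta)\to(0,0)$ with $\delta\ge0$ is *critical* if $\liminf g\ge0$. Inequalities along such a sequence are meant for all late terms. We write $\eta_j$ for numbers that tend to zero as $j\to\infty$, independently of $r$ and of the sequence.

Let $P_e^*$ be the static law at $e$ when all inputs are $P_*$. Its derivative when the inputs move in the direction $v$ has the form $\varphi\mapsto\frac12\varrho_e(\varphi'')$, with $\varrho_e$ a nonzero positive measure. For the systems $\mathsf S_j$ we have $\varrho_e=\varrho$.

**Lemma 4.** *Along a critical sequence, $\Delta\to0$ and $P_e\to P_e^*$. At level $j$,*
$$\varepsilon\le\eta_j,\qquad\xi\lesssim\Delta,\qquad\chi\le\eta_j\Delta.$$
*Moreover,*
$$P_e(\varphi_w)=P^*_e(\varphi_w)+g\,\varrho_e\big((1+wx)^{-3}\big)+O_r(g^2+\delta), \tag{D2}$$
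$$\Delta^2\le O_r(c_2g^2+\delta)+o(g^2). \tag{D3}$$

*Proof. Convergence.* By Lemmas 2 and 3, every $E_e$ and every defect is $O_r(E_r+z)$. So if $z,\delta,E_r\to0$, each limit point of $P_r$ is a periodic point of $\mathcal T$ at $\beta_{\rm d}$. It is therefore dominated by $P_*$.

Since $\int E_r\,dz/z\le1$, there is $z'\in[z,\sqrt z]$ with $E_r(z')\to0$. As $g$ is increasing, $\limsup g\le0$ whenever $z,\delta\to0$. On a critical sequence this gives $g\to0$ and $E_r\lesssim g(2z)-g(z)\to0$.

A law dominated by $P_*$ with the same second moment equals $P_*$. So $P_e\to P_e^*$ and $\Delta\to0$. At level $j$, $\mu(\sigma^2)$ is the static second moment computed from the inputs $P^{(j)}$. This gives $\varepsilon\le\eta_j$.

*Contraction.* Lemma 2(b) gives $\xi_{\rm out}\lesssim\xi_{\rm in}+\Delta$ for each join. A tilt of a join is again a join, so we can also iterate Lemma 2(b) through $s$ levels. This produces a sum over the inputs of tilts of the form (A1). The sum of the means of $\mathsf w_0\mathsf b_1^2$ tends to $\mathcal A^s1(0)$, which is bounded uniformly in $s$. By (B7),
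$$
\xi_{j+s}^2\le O(\theta^{2s})\xi_j^2+O_s(\eta_j\xi_j^2+\xi_j\Delta+\Delta^2).
$$
For large fixed $s$ and all large $j$, the right side is at most $\frac12\xi_j^2+O(\Delta^2)$. With $\xi_0^2\lesssim\xi_r^2+z$, this gives $\xi\lesssim\Delta$ around the cycle when $r$ is large. In particular every defect is $O(\Delta^2)$.

The same iteration through any number $s'$ of levels gives $\chi\le(O(\theta^{2s'})+O_{s'}(\eta_{j-s'}))\Delta$. Hence $\chi\le\eta_j\Delta$.

*Balance.* Put $y_j=P_j-P_*$ for multiples $j$ of $s$. These vectors obey (A2) up to $O(\Delta^2)$, and $y_0=y_r+O(\Delta^2)$. The spectral gap and $y_r(x^2)=g$ give
$$y_j=gv+O_r(g^2+\delta+\Delta^2).$$
Apply $\Phi$ and sum around the cycle. By (A3),
$$
r(c_2g^2+c_1\delta)=(P_0-P_r)(\Phi)+\sum_{{\rm joins}\ e}\int\mathcal K_e(\varphi_w)\,\pi_e'(dw)+o(g^2+\delta+\Delta^2). \tag{D4}
$$
Here the static joins were replaced by the dynamic ones one at a time, and $\int\varphi_w\,\pi'_e(dw)$ is the pullback of $\Phi$ to $e$, summed over the copies of $e$.

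Each $\pi'_e$ is a positive measure. It is supported in $|w|\le\tanh(l\beta_{\rm d}/2)$, because $w$ is the magnetization induced by at most $l$ interactions. It converges to the nonzero measure $\pi_e$ obtained by pulling $\Phi$ back through one level with inputs $P_*$.

*Lower bound.* All defects in (D4) are nonnegative, and the release contributes $\gtrsim z$. By (A4) and Lemma 2(a), the contribution $K_j$ of a join of two copies of $\mathsf S_j$ satisfies $V_j\lesssim K_j+\eta_j\Delta^2$. By (B2) and the bounds on $E$, each operation gives $V_{\rm out}\lesssim V_{\rm in}+z$. In particular $\Delta^2\lesssim z+\max_{j<r}V_j$.

Fix a large $j_1$. If this maximum is attained at $j\ge j_1$, then $\Delta^2\lesssim z+K_j$. Otherwise $\Delta^2\le O_{j_1}(z+V_{r-1})$, so $\Delta^2\lesssim z+K_{r-1}$ for large $r$. In both cases the sum of the defects is $\gtrsim\Delta^2$. This proves (D3), and (D2) follows from the expansion of $y_j$. ∎

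## Appendix E: The mode coupling equation

Assume $c_2>0$. We need a simple version of Gehring's self-improvement argument [14]. Suppose that a positive function $I$ satisfies $-I'\ge g'^2$ and $zI\asymp g^2+\delta$ on an interval. Then, within that interval and for some $c_0>0$,
$$I(Mz)\lesssim M^{-c_0}I(z)\qquad(M\ge1). \tag{E1}$$
Indeed, if $I(Mz)>(1-1/M)I(z)$, Cauchy–Schwarz gives $(g(Mz)-g(z))^2\le zI(z)$. Then $I(Mz)\lesssim I(z)/M$, which is impossible for a large fixed $M$. Iterating gives (E1).

**Proposition 5.** *Along critical sequences, $E_r\asymp\sqrt{V_r}\asymp|g|+\sqrt\delta$ and*
$$|c_2g^2+c_1\delta-c_3V_r|\le\eta_rV_r.$$

Since $V_r=\widetilde{G^2}-\tilde G^2$, this is the precise form of (3).

*Proof. High frequencies.* By (D3) and (D4), $\Delta^2$ is comparable to $g^2+\delta$, at first with constants depending on $r$. Apply (E1) to
$$I=1+\sum_e\int_z^\infty E_e(z')^2\,\frac{dz'}{z'^2}.$$
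This gives $z=o(\Delta^2)$. Since $\Theta>M$ forces $u,u'>M-1$, it also gives
$$
\iint_{\Theta>M}\Theta\,dm_e\,dm_{e'}\lesssim \Delta(Mz)^2/M\le O_r(M^{-c_0})\Delta^2. \tag{E2}
$$

For $1<\Lambda\le2$, the integral $\int\frac{1+u}{\Lambda+u}dm_e$ is the increment of $P_e(x^2)$ from $z$ to $\Lambda z$, divided by $\Lambda-1$. These integrands span a dense subspace of the continuous functions on $[0,\infty]$. By (D2), $(m_e-\varrho_e(1)m_r)/\Delta\to0$ weakly. With (E2),
$$
\iint\Theta\,dm_e\,dm_{e'}=\varrho_e(1)\varrho_{e'}(1)V_r+o(\Delta^2). \tag{E3}
$$

Thus $V_j\sim V_r\asymp\Delta^2$ for every $j$, and the sum of the defects in (D4) is $\asymp r\Delta^2$. So $\Delta^2\asymp g^2+\delta$ with constants independent of $r$. Repeating the argument with $I=\int_z^\infty g'^2$ makes the constants in (E2) independent of $r$ too. Finally, $V_r\le ME_r^2+O(M^{-c_0})\Delta^2$ gives $E_r\asymp\Delta$.

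*Factorization.* Consider a system $e$ at level $j$, and normalize its frequency to one. Put $f=X(1+wX)^{-1}1$, and let a subscript $\Lambda$ indicate frequency $\Lambda\in(1,2]$. Testing the equations for $f$ and $f_\Lambda$ against each other gives
$$P_\Lambda(\varphi_w)-P(\varphi_w)=(1-1/\Lambda)\,\nu\big((1+w\sigma)f'f_\Lambda'\big).$$
By (B5), (B6) and the bound on $\chi$, the last integral is $\nu((1+wY)^{-3}Y'Y'_\Lambda)+O(\eta_j\Delta)$.

Compare with (D2). The functions $(1+wx)^{-3}$ span a dense subspace of the continuous functions on $[-1,1]$, and $\nu(|Y'Y'_\Lambda|)\lesssim\Delta$. So for continuous $\kappa$,
$$
\nu(\kappa(Y)Y'Y_\Lambda')=\frac{\varrho_e(\kappa)}{\varrho_e(1)}\,\nu(Y'Y'_\Lambda)+O(\eta_j\Delta). \tag{E4}
$$
By (B6) this extends to $\Lambda=1$. For smooth $\kappa$, (B1) and (B6) give $\mu(\kappa(Y)\zeta D)=\nu(\kappa(Y)Y'D')+O(\Delta^{3/2})$. Hence also
$$
\mu(\kappa(Y)\zeta D)=\frac{\varrho_e(\kappa)}{\varrho_e(1)}\,\mu(\zeta D)+O(\eta_j\Delta). \tag{E5}
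$$

*The defect of a join.* Use the notation of Lemma 2 for a join at level $j$, tilted by $w$. Let $\langle\cdot,\cdot\rangle_0$ be the scalar product with $W=1$.

Fix $\eta>0$. Truncate $\Theta$ using (E2), and approximate the result uniformly by sums of products of the functions $(1+u)/(\Lambda+u)$. In spectral terms $D=(\Lambda-1)\frac u{\Lambda+u}Y$. We therefore obtain a finite linear combination $N$ of products $D_1\otimes D_2$ such that
$$\|N-(1+L_1+L_2)^{-1}\zeta_1\zeta_2\|_0\le\eta\Delta.$$
Its coefficients depend only on $\eta$.

Put $F=c(Y_1,Y_2)N$. We claim that
$$\langle F,h\rangle=\langle N,(Wc)(Y_1,Y_2)h\rangle_0+O_\eta(\eta_j\Delta\|h\|).$$
There are three kinds of error, and $\|D\|\lesssim\sqrt\Delta$ is used in each.

- Replacing $W(\sigma_1,\sigma_2)$ by $W(Y_1,Y_2)$ is controlled by $\mu(\zeta^2D^2)+\nu(\zeta^2D'^2)\le\eta_j\Delta$. This follows from (B6) and the bounds on $\varepsilon$ and on $\chi$ at both frequencies.
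- A derivative falling on $c$ in $F$ is controlled by $\nu(D^2Y'^2)\lesssim\Delta^2$.
- A derivative falling on $Wc$ is controlled by $\nu(|D'Y'h|)\lesssim\nu((Y'^2+Y_\Lambda'^2)|h|)\lesssim\Delta\|h\|$.

The claim and (C2) give $\|Y-f-F\|\le(O(\eta)+O_\eta(\eta_j))\Delta$. So $\|\mathcal R\|^2=\mathcal R(F)$ up to $(O(\eta)+O_\eta(\eta_j))\Delta^2$.

Evaluate $\mathcal R(F)$ by (C2) and (E5), and the first term of (C1) by (E4). Adding the two, using (E3), and then taking $\eta$ small, we obtain
$$
\mathcal K_e(\varphi_w)=\Big(\iint W_w(\partial_1\partial_2B_w)^2\,d\varrho_1\,d\varrho_2+O(\eta_j)\Big)V_r,
$$
uniformly for $w$ in compact subsets of $(-1,1)$. Here $\varrho_1,\varrho_2$ are the measures attached to the two inputs of the join.

Each pair of inputs of the circuit meets at exactly one join. By the chain rule, integrating the main term against $\pi_e$ and summing over one level gives $c_3V_r$, with $c_3$ as in (2). The release contributes $O(V_r)$. Dividing (D4) by $r$ proves the proposition. ∎

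## Appendix F: The exponents

**Lemma 6.** *Let $0<\lambda<1$, and let $a\in(0,1/2)$ and $b>0$ solve (1). Let $G_i$ be completely monotone functions plus constants, with $\tilde G_i(1)=\pm1$ of fixed sign. Suppose $|\tilde G_i^2-\lambda\widetilde{G_i^2}|\le\tilde G_i^2/i$ on $[1/i,i]$. Then $\tilde G_i'(1)/\tilde G_i(1)$ tends to $a$ for the plus sign and to $-b$ for the minus sign. The minus sign requires $b\le1$.*

*Proof.* The $G_i$ are convex, decreasing and bounded in $L^2(e^{-t}dt)$. So they are locally bounded and are $O(t)$ at infinity. By complete monotonicity, subsequences converge locally with all derivatives. By (E1) with $\delta=0$, we have $\int_0^tG_i^2\lesssim t^{c_0}$ for $1/i\le t\le1$. Hence every limit $G$ satisfies $\tilde G^2=\lambda\widetilde{G^2}$ for all $z>0$.

In particular $\tilde G$ never vanishes. So $G$ is strictly decreasing and has constant sign. The set of all possible limits with a given sign is compact. It is invariant under rescaling time and renormalizing.

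Inverting the Laplace transform gives $(G*G)'=\lambda G^2$. Equivalently, the following identity holds with $F=G$:
$$
(1-\lambda)G(t)F(t)=\iint_{t',t''<t<t'+t''}G'(t')F'(t'')\,dt'dt''=\int_0^tG'(t')\big(F(t)-F(t-t')\big)dt'.
$$
Applying $t\partial_t$ shows that it also holds with $F=tG'$. The bounds $|t^jG^{(j)}(t)|\lesssim t^{-1/2}$ near zero justify the differentiations. Combining the two identities, with $\alpha(t)=tG'(t)/G(t)$, gives
$$\int_0^tG'(t')G(t-t')\big(\alpha(t)-\alpha(t-t')\big)dt'=0.$$

By compactness and scale invariance, the supremum of $\alpha$ over all limits and all times is attained. The kernel has constant sign, so the maximizing $G$ has constant $\alpha$ on an interval. By analyticity it is a pure power $\pm t^\alpha$. The same argument applies to the infimum.

A pure power solves the equation only if $\Gamma(1+\alpha)^2=\lambda\Gamma(1+2\alpha)$. So every limit is a multiple of $t^{-a}$ or of $-t^b$, according to its sign. The latter is convex only if $b\le1$. ∎

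*Proof of (i).* Fix $\eta>0$, and then a large $r$. Proposition 5 holds along every critical sequence. With Lemma 6, it gives positive $z_0,\delta_0,g_0,M$ such that, whenever $z\le z_0$, $0\le\delta\le\delta_0$ and $g(z)\ge-g_0$,
$$
zg'\asymp|g|+\sqrt\delta,\qquad
\Big|\frac{zg'}g-a\Big|\le\eta\ \text{ if }g\ge M\sqrt\delta,\qquad
\Big|\frac{zg'}g+b\Big|\le\eta\ \text{ if }g\le-M\sqrt\delta. \tag{F1}
$$

At $\delta=0$, functions of the frozen generation give $g\ge0$ in the variational formula, and (D3) gives $g(z_0)>0$. By continuity, $g(z_0)$ stays bounded away from zero as $\delta\to0$.

Now lower $z$ from $z_0$. The function $g$ decreases with logarithmic slope $a\pm\eta$ until it reaches $M\sqrt\delta$. If $\delta>0$, it then crosses $[-M\sqrt\delta,M\sqrt\delta]$ in a bounded interval of $\log z$. After that, $|g|$ grows with slope $-b\pm\eta$ until it reaches $g_0$. In particular the minus sign of Lemma 6 occurs, so $b\le1$, that is, $\lambda\ge1/2$.

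Lemma 2 and the expansion leading to (D2) show that $\tilde C^{(r)}-q$ is a positive multiple of $g$, up to $O_r(g^2+\delta)$. Also $z\lesssim g^2+\delta$. So (D1) transfers these bounds to $\tilde C-q$. Since $\eta$ is arbitrary, the first two displays of (i) hold with $\tilde C(1/t)$ in place of $C(t)$.

For one fixed $r$, the first relation in (F1) shows that $\tilde C$ crosses any two levels of some interval $(q_0,q)$ at comparable frequencies. Letting $r$ grow, we find that these frequencies are $\delta^{\gamma+o(1)}$.

It remains to return to the time domain. Convexity and monotonicity of $C$ give
$$
C(t)\le\tilde C(1/t),\qquad \tilde C(z)-q\le z\int_0^t(C-q)_++e^{-zt}(C(t)-q). \tag{F2}
$$
The first inequality gives all the upper bounds on $C$. It also gives
$$\int_0^t(C-q)_+\le\min(t,\delta^{-1/(2a)})^{1-a+o(1)}.$$
For the lower bounds use the second inequality, with $z=t^{-1-\eta}$ before the plateau and $z=1/t$ after it. In both cases the integral term is negligible. The estimate of $\tau(q')$ follows by monotonicity. ∎

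*Proof of (ii).* If $c_2=0$, then (D3) gives $zg'\le\Delta\le o(|g|)+O_r(\sqrt\delta)$. For every $\eta>0$, it follows that $g(z)\ge c_\eta z^\eta$ as long as this exceeds a suitable multiple of $\sqrt\delta$. By (D1), $\tilde C(\delta^M)>q$ for each $M$ and all small $\delta$. The second inequality in (F2) then gives $C(\delta^{1-M})\ge q-O(\delta)$. ∎

## Appendix G: Large connectivity and finite graphs

*Proof of (iii).* Constants in this proof do not depend on $l$. Describe $P$ by its moments $M_j=P(x^{2j})$, with norm $\sup_j|M_j|/j^2$. Write
$$
(1-\tanh^{2j}h)\cosh h=\int A_j(u)e^{iuh}du,\qquad 1-\sqrt{1-y^2}\cos(u\,{\rm artanh}\,y)=\sum_{i\ge1}b_i(u)y^{2i}.
$$
Shifting the contour to $|{\rm Im}\,h|=\pi/4$ gives $|A_j(u)|\lesssim je^{-\pi|u|/4}$. Cauchy's estimate on $|y|=1/5$ gives $|b_i(u)|\lesssim25^ie^{|u|/4}$. Also $b_1=(1+u^2)/2$.

Given that the root is $+1$, its cavity field $h$ is a sum of $d$ independent terms. For even $\varphi$ we have $\mathbb E\varphi(h)=\mathbb E[\varphi(h)e^{-h}\cosh h]$. Hence
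$$
1-(\mathcal TP)(x^{2j})=\int A_j(u)\Big(1-\sum_{i}b_i(u)\theta^{2i}M_i^k\Big)^d\,du,
$$
where the expression in parentheses lies in $[-1,1]$.

Let $d\to\infty$ with $d\theta^2\to c$. By dominated convergence, $\mathcal T$ and its first two derivatives converge, uniformly in $P$, to those of a map depending only on $M_1$. The first component of this map is
$$F(M_1)=\Psi(cM_1^k),\qquad\Psi(S)=\mathbb E\tanh^2(S+\sqrt SZ),$$
with $Z$ a standard Gaussian variable.

For large $c$ we have $F(1/2)>1/2$, so $d\theta^2$ stays bounded at $\beta_{\rm d}$. The integral formula gives $(\mathcal TP)(x^2)\lesssim d\theta^2M_1^k$, so $q_*$ stays away from zero. Pass to a subsequence with $q_*\to\bar q>0$. Then $F(\bar q)=\bar q$.

The eigenvalue equation for $v$, with $v(x^2)=1$, shows that $v$ is bounded and that $F'(\bar q)=1$. Since $\pi$ is supported in $[-\theta,\theta]$, the functional $\Phi$ converges to $M_1$. Therefore $c_2\to-F''(\bar q)/2$.

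Gaussian integration by parts gives $\Psi'(S)=e^{-S/2}\,\mathbb E\cosh^{-3}(\sqrt SZ)$. As a function of $\log S$, the expectation is a convolution of log-concave functions. So $\log(S\Psi'(S))$ is strictly concave in $\log S$. Integrating, $S\Psi'/\Psi$ has a strictly negative derivative. Hence
$$F''(\bar q)=\big(M_1F'/F\big)'(\bar q)<0,$$
and $c_2>0$ for large $l$. ∎

*Finite graphs.* Consider $l$-regular hypergraphs on $N$ sites that converge locally to the tree, as random ones do. Let the signs $J$ be independent and uniform, and let $\mathcal Z$ be the partition function. We use the planting idea of [16].

In the planted law, $\sigma$ is uniform and the variables $J_\alpha\prod_{i\in\alpha}\sigma_i$ are independent with mean $\theta$. The planted law of $J$ has density $\mathcal Z/\mathbb E\mathcal Z$. By the chain rule, its relative entropy is at most the sum over $\alpha$ of the mean squared conditional means of $J_\alpha$ given the other signs.

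Condition further on the spins at distance at least $R$ from $\alpha$. For all but $o(N)$ interactions, this bounds the term by $P^{(R)}(x^2)^p$. So the relative entropy is $o(N)$ when $\beta<\beta_{\rm d}$.

By Marton's inequality [15], a law on $M$ signs with relative entropy $S$ with respect to a product law can be coupled to it with at most $\sqrt{MS/2}$ disagreements on average. Since $\log\mathcal Z$ is Lipschitz in the signs, $\mathbb E\log(\mathcal Z/\mathbb E\mathcal Z)=o(N)$ under the uniform law as well. Lipschitz continuity in $\beta$ extends this to $\beta_{\rm d}$.

This expectation is minus the relative entropy of the true joint law of $(J,\sigma)$ with respect to the planted one. By superadditivity over disjoint balls, the variables $J_\alpha\prod_{i\in\alpha}\sigma_i$ near a typical site are asymptotically independent with mean $\theta$. Gauge invariance and finite speed of propagation then show that the mean correlation function converges to $C(t)$.
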